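# Consistency and Bias of Recursive Positive-Unlabeled Risk Estimation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*Positive-unlabeled* (PU) *learning* fits a binary classifier with no labeled negatives. Hammoudeh and Lowd's recursive risk estimator, PURR, allows the positive class to shift arbitrarily between training and test. Their main theorem states that PURR is consistent, and that it is biased unless certain empirical risks are never negative. This paper gives a short proof from one observation: PURR is a Lipschitz function of three statistics, and that function is linear on a cone containing their mean. Consistency then needs no sign cases, induction, or positivity hypothesis, and it comes with a rate. The same cone proves the bias claim when "biased" means biased at some distribution in the model. We show that the claim is false for a single fixed distribution, and we prove corrected versions.

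## 1 Introduction

*Positive-unlabeled* (PU) *learning* estimates the negative class's risk by subtracting a positive risk from an unlabeled one [1]. On finite data the difference can be negative, so it is usually passed through a *correction function* such as $\max\{0,\cdot\}$ or $|\cdot|$ [2, 3].

*Arbitrary-positive, unlabeled* (aPU) *learning* lets the positive distribution change freely while the negative one stays fixed. Building on a setting of Sakai and Shimizu [4], Hammoudeh and Lowd [5] give a two-step aPU method and a one-step *positive-unlabeled recursive risk* (PURR) estimator, which nests one correction inside another. We take their Theorem 3, on PURR, as the main theorem.

The proof of consistency in [5] has three layers. It applies Chebyshev's inequality to sums of estimators, handles one absolute value by cases on signs, and then inducts over the nesting.

The closest other analyses, by Kiryo et al. [2] and Lu et al. [3], concern unnested corrections. They assume the true risks are bounded away from zero and use exponential concentration to show that a correction is rarely active. Recent treatments keep this pattern [6, 7]. It also gives exponentially small bias, which neither [5] nor this paper claims.

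We make three contributions. Theorems 1–3 are numbered as their counterparts in [5], and all proofs appear in the supplemental materials.

1. We prove PURR's consistency from one inequality, under weaker hypotheses and with a finite-sample bound. The proof uses no auxiliary theorem.
2. We prove the bias claim over the aPU model, refute it for a fixed distribution, and characterize unbiasedness for fixed priors and non-increasing losses.
3. We give similarly short proofs for the other two consistency theorems of [5], making explicit an independence assumption that the second one needs.

**Attribution** Our consistency argument is the classical plug-in, or continuous mapping, principle [8], and we claim no novelty for that device. Both [2] and [3] already exploit the Lipschitz property of corrections. Theorem 3(b) follows the reasoning of [2, Lemma 1], and Theorem 5 adapts Halmos's polynomial argument [9].

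## 2 Ordinary Positive-Unlabeled Risk

Fix a measurable *decision function* $g:\mathbb R^d\to\mathbb R$ and a measurable *loss* $\ell:\mathbb R\to\mathbb R_{\ge0}$. Write
$$h^+(x):=\ell(g(x)),\qquad h^-(x):=\ell(-g(x)).$$
As in [5], the loss is *bounded* with respect to $g$, meaning $0\le h^\pm\le C$.

**Risk** For a distribution $p_{\mathcal D}$ and a predicted label $\hat y\in\{\pm1\}$, the *labeled risk* is $R_{\mathcal D}^{\hat y}:=\mathbb E_{X\sim p_{\mathcal D}}[h^{\hat y}(X)]$. The *empirical risk* $\widehat R_{\mathcal D}^{\hat y}$ is the average of $h^{\hat y}$ over an i.i.d. sample from $p_{\mathcal D}$. An estimator is *consistent* if it converges in probability to its target as all sample sizes tend to infinity.

Suppose $p_{\rm u}=\pi p_{\rm p}+(1-\pi)p_{\rm n}$. Integrating $h^{\hat y}$ gives the decomposition of du Plessis et al. [1]:
$$R_{\rm u}^{\hat y}-\pi R_{\rm p}^{\hat y}=(1-\pi)R_{\rm n}^{\hat y}.\tag{1}$$

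## 3 Simplifying the Analysis of One Correction

Taking an absolute value never moves an estimate away from a non-negative target. This settles the case of a single correction.

**Theorem 1.** *Let $\pi<1$ and $\widehat R_{\rm n}^{\hat y}:=(\widehat R_{\rm u}^{\hat y}-\pi\widehat R_{\rm p}^{\hat y})/(1-\pi)$. Both $\widehat R_{\rm n}^{\hat y}$ and $|\widehat R_{\rm n}^{\hat y}|$ are consistent for $R_{\rm n}^{\hat y}$.*

## 4 The Arbitrary-Positive, Unlabeled Model

An aPU *instance* consists of known priors $\pi_{\rm tr}\in[0,1)$ and $\pi_{\rm te}\in[0,1]$, together with three arbitrary probability distributions $p_{\text{tr-p}}$, $p_{\text{te-p}}$, and $p_{\rm n}$, called the *class-conditionals*. The training and test marginals share their negative component:
$$p_{\text{tr-u}}=\pi_{\rm tr}p_{\text{tr-p}}+(1-\pi_{\rm tr})p_{\rm n},\qquad p_{\text{te-u}}=\pi_{\rm te}p_{\text{te-p}}+(1-\pi_{\rm te})p_{\rm n}.$$

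The learner receives independent i.i.d. samples $\mathcal X_{\rm p}$, $\mathcal X_{\text{tr-u}}$, and $\mathcal X_{\text{te-u}}$ from $p_{\text{tr-p}}$, $p_{\text{tr-u}}$, and $p_{\text{te-u}}$. Their sizes are $n_{\rm p}$, $n_{\text{tr-u}}$, and $n_{\text{te-u}}$. The target is the *test risk*
$$R:=\pi_{\rm te}R^+_{\text{te-p}}+(1-\pi_{\rm te})R^-_{\rm n}.$$

An estimator is *unbiased at an instance* if its expectation there equals $R$. Following standard statistical usage, it is *unbiased* if this holds at every instance, and *biased* otherwise.

## 5 Two-Step Risk Estimation via Weighting

The two-step method of [5] first learns an approximation $\hat\sigma:\mathbb R^d\to[0,1]$ to the training posterior $\eta(x):=p_{\rm tr}(Y=-1\mid x)$. It then estimates negative risk by $\widetilde R^{\hat y}(\hat\sigma)$, where
$$\widetilde R^{\hat y}(\sigma):=\frac1{n_{\text{tr-u}}}\sum_{x\in\mathcal X_{\text{tr-u}}}\frac{\sigma(x)h^{\hat y}(x)}{1-\pi_{\rm tr}}.$$
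The PAC-learnability hypothesis of [5] provides that $\|\hat\sigma-\eta\|_1:=\int|\hat\sigma-\eta|\,dp_{\text{tr-u}}$ tends to zero in probability.

**Theorem 2.** *The estimator $\widetilde R^{\hat y}(\eta)$ has expectation $R_{\rm n}^{\hat y}$. If $\hat\sigma$ is independent of $\mathcal X_{\text{tr-u}}$ and $\|\hat\sigma-\eta\|_1\to0$ in probability, then $\widetilde R^{\hat y}(\hat\sigma)$ is consistent for $R_{\rm n}^{\hat y}$.*

**What if the sample is reused?** The statement in [5] does not mention independence, although its variance calculation treats the summands as independent. The assumption cannot simply be dropped. If $p_{\text{tr-u}}$ has no atoms, a learner trained on $\mathcal X_{\text{tr-u}}$ can reset its output to zero on those points. Its $L^1$ error is unchanged, yet $\widetilde R^{\hat y}(\hat\sigma)=0$ at every sample size.

## 6 Recursive Risk Estimation

Let $\kappa:=(1-\pi_{\rm te})/(1-\pi_{\rm tr})$. PURR depends on the data only through $Z:=(T,A,B)$, where
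$$T:=\widehat R^+_{\text{te-u}},\qquad A:=\kappa\big(\widehat R^+_{\text{tr-u}}-\pi_{\rm tr}\widehat R^+_{\text{tr-p}}\big),\qquad B:=\kappa\big(\widehat R^-_{\text{tr-u}}-\pi_{\rm tr}\widehat R^-_{\text{tr-p}}\big).$$
In this notation its definition is
$$\widehat R_{\rm PURR}=\Phi(Z),\qquad \Phi(t,a,b):=\big|t-|a|\big|+|b|.\tag{2}$$

Must the nested corrections be analyzed one at a time? They need not be. The function $\Phi$ agrees with the linear map $L$ on the convex cone $K$, where
$$L(t,a,b):=t-a+b,\qquad K:=\{(t,a,b):t\ge a\ge0,\ b\ge0\}.$$
Because true risks are non-negative, $\mathbb EZ$ lies in $K$.

The bias claim in [5] refers to the condition
$$\Pr\big[\widehat R^{\hat y}_{\text{tr-u}}-(1-\pi_{\rm te})\widehat R^{\hat y}_{\text{tr-p}}<0\big]=0\ \text{ for }\hat y=\pm1,\qquad \Pr\big[T-|A|<0\big]=0.\tag{N}$$
The coefficient $1-\pi_{\rm te}$ appears to be a misprint for $\pi_{\rm tr}$. We write (N′) for the condition with $\pi_{\rm tr}$ in its place, and we treat both. When $\pi_{\rm te}<1$, (N′) says exactly that $Z\in K$ almost surely.

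**Theorem 3.** *Fix $g$ and a loss bounded with respect to $g$.*

*(a) At every instance, $\widehat R_{\rm PURR}$ is consistent for $R$. Moreover,*
$$\Big(\mathbb E\big[(\widehat R_{\rm PURR}-R)^2\big]\Big)^{1/2}\le C\left(\frac1{2\sqrt{n_{\text{te-u}}}}+\frac{\kappa}{\sqrt{n_{\text{tr-u}}}}+\frac{\kappa\pi_{\rm tr}}{\sqrt{n_{\rm p}}}\right).$$

*(b) At an instance where $A\ge0$ almost surely, $\mathbb E\widehat R_{\rm PURR}\ge R$, with equality if and only if $Z\in K$ almost surely.*

*(c) For any fixed sample sizes, $\widehat R_{\rm PURR}$ is biased unless both (N) and (N′) hold at every instance.*

Parts (a) and (c) are the two assertions of [5, Theorem 3], with "biased" as defined in Section 4. Part (a) drops that theorem's hypothesis that the component risks are strictly positive.

### 6.1 Comparing Readings of the Bias Claim

**A fixed instance** The claim can also be read as saying that PURR is biased at each instance where (N) fails. The argument in [5] aims at this reading, through the inequality $\Phi(Z)\ge L(Z)$. That inequality can fail when $A<0$, because the inner correction is subtracted. The conclusion can fail too, so this reading admits no proof.

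**Proposition 4.** *Take the sigmoid loss, $\pi_{\rm tr}=\pi_{\rm te}=\frac12$, and one example per dataset. For a suitable $g$, there is an instance at which (N) and (N′) fail, all corrected component risks are strictly positive, and PURR is unbiased. At another instance its bias is negative.*

The hypothesis $A\ge0$ in Theorem 3(b) therefore cannot be omitted.

**Fixed priors** Since the priors are known, it is also natural to vary only the class-conditionals. For non-increasing losses, such as the sigmoid, logistic, hinge, and zero-one losses, the claim then becomes an equivalence.

**Theorem 5.** *Let $\ell$ be non-increasing. Fix the sample sizes and the priors, with $0<\pi_{\rm te}<1$. PURR is unbiased for all class-conditionals if and only if (N′) holds for all class-conditionals.*

Supplemental Section B.5 shows that this theorem fails if (N) replaces (N′), or if the assumption on $\ell$ is removed.

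## 7 Conclusions

PURR is consistent because it is a continuous function of sample averages that returns the true risk at their means. The nesting of its corrections matters only for bias, where the inner correction can offset the others. As a result, the bias claim of [5] holds over the model but not instance by instance.

## 8 Broader Impact

This work changes no algorithm. One finding bears on model validation: unlike the unnested estimators of [2, 3], PURR can underestimate test risk in expectation, so it should not be treated as a conservative estimate.

## References

[1] M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. *NeurIPS*, 2014.

[2] R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*, 2017. arXiv:1703.00593.

[3] N. Lu, T. Zhang, G. Niu, and M. Sugiyama. Mitigating overfitting in supervised classification from two unlabeled datasets: A consistent risk correction approach. *AISTATS*, 2020. arXiv:1910.08974.

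[4] T. Sakai and N. Shimizu. Covariate shift adaptation on learning from positive and unlabeled data. *AAAI*, 2019.

[5] Z. Hammoudeh and D. Lowd. Learning from positive and unlabeled data with arbitrary positive shift. *NeurIPS*, 2020. arXiv:2002.10261.

[6] J. Su, J. Li, C. Hua, and Y. Yang. Risk-consistent multiclass learning from random label-subset membership queries. arXiv:2605.07413, 2026.

[7] W. Wang, G. Niu, and M. Sugiyama. Recent advances in weakly supervised learning: New supervision paradigms, assumption relaxations, and practical solutions. arXiv:2608.06896, 2026.

[8] H. B. Mann and A. Wald. On stochastic limit and order relationships. *Annals of Mathematical Statistics*, 14:217–226, 1943.

[9] P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17:34–43, 1946.

---

# Supplemental Materials

## A Nomenclature

| Symbol | Meaning |
|---|---|
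| $h^\pm$ | Losses $\ell(\pm g(\cdot))$, with values in $[0,C]$ |
| $\kappa$ | Prior ratio $(1-\pi_{\rm te})/(1-\pi_{\rm tr})$ |
| $Z=(T,A,B)$ | The three statistics defined in Section 6 |
| $\Phi(Z)$, $L(Z)$ | PURR with and without its corrections |
| $K$ | The cone $t\ge a\ge0$, $b\ge0$ |
| $\delta_x$ | Point mass at $x$ |

## B Proofs

### B.1 Proof of Theorem 1

*Proof.* Since $R_{\rm n}^{\hat y}\ge0$, the reverse triangle inequality gives $\big||\widehat R_{\rm n}^{\hat y}|-R_{\rm n}^{\hat y}\big|\le|\widehat R_{\rm n}^{\hat y}-R_{\rm n}^{\hat y}|$. The right side tends to zero in probability by Eq. (1) and the law of large numbers. ∎

### B.2 Proof of Theorem 2

*Proof.* Bayes' rule gives $\eta\,p_{\text{tr-u}}=(1-\pi_{\rm tr})p_{\rm n}$. So $\widetilde R^{\hat y}(\eta)$ is an average of bounded i.i.d. terms with mean $R_{\rm n}^{\hat y}$, and it is therefore unbiased and consistent. Conditioning on $\hat\sigma$ and using independence,
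$$\mathbb E\big|\widetilde R^{\hat y}(\hat\sigma)-\widetilde R^{\hat y}(\eta)\big|\le\frac{C}{1-\pi_{\rm tr}}\,\mathbb E\|\hat\sigma-\eta\|_1.$$
The right side tends to zero because $\|\hat\sigma-\eta\|_1$ is at most one and tends to zero in probability. ∎

### B.3 Proof of Theorem 3

*Proof.* Applying Eq. (1) to the two marginals gives
$$\mathbb EA=(1-\pi_{\rm te})R_{\rm n}^+,\qquad \mathbb EB=(1-\pi_{\rm te})R_{\rm n}^-,\qquad \mathbb ET-\mathbb EA=\pi_{\rm te}R^+_{\text{te-p}}.$$
All three are non-negative, so $\mathbb EZ\in K$ and
$$\Phi(\mathbb EZ)=L(\mathbb EZ)=R.\tag{3}$$

**(a)** By Eq. (3) and the reverse triangle inequality,
$$|\widehat R_{\rm PURR}-R|=|\Phi(Z)-\Phi(\mathbb EZ)|\le|T-\mathbb ET|+|A-\mathbb EA|+|B-\mathbb EB|.\tag{4}$$
The law of large numbers now gives consistency. For the rate, take $L^2$ norms in Eq. (4) and use that an average of $m$ i.i.d. variables in $[0,C]$ has standard deviation at most $C/(2\sqrt m)$.

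**(b)** If $a\ge0$, then $\Phi(t,a,b)=|t-a|+|b|$. Hence
$$a\ge0\ \Longrightarrow\ \Phi(t,a,b)\ge L(t,a,b),\ \text{ with equality exactly when }(t,a,b)\in K.\tag{5}$$
By Eq. (3) and linearity, the bias is $\mathbb E[\Phi(Z)-L(Z)]$. The claim follows, since a non-negative variable has mean zero only if it vanishes almost surely.

**(c)** If $h^+$ and $h^-$ are both constant, each quantity in (N) and (N′) equals $\pi_{\rm te}h^{\hat y}$ or $(1-\pi_{\rm tr})h^{\hat y}$. Both conditions then hold at every instance.

Otherwise choose points $x,y$ with $h^+(x)>h^+(y)$ or, if $h^+$ is constant, with $h^-(x)<h^-(y)$. Take $p_{\rm n}=\delta_x$, $p_{\text{tr-p}}=p_{\text{te-p}}=\delta_y$, and $\pi_{\rm te}=\frac12$. Then $\widehat R^+_{\text{tr-u}}\ge h^+(y)=\widehat R^+_{\text{tr-p}}$, so $A\ge0$ almost surely.

With positive probability, every point of $\mathcal X_{\text{tr-u}}$ equals $x$. On that event,
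$$A=\kappa\big(h^+(x)-\pi_{\rm tr}h^+(y)\big),\qquad B=\kappa\big(h^-(x)-\pi_{\rm tr}h^-(y)\big).$$
Since $\kappa\to\infty$ as $\pi_{\rm tr}\to1$, we can fix $\pi_{\rm tr}<1$ so that $A>C\ge T$ in the first case, or $B<0$ in the second. Thus $Z\notin K$ with positive probability, and the bias is positive by (b). ∎

**Commentary** Equations (3) and (4) are the entire consistency proof. They require only that $h^\pm$ be integrable under the three class-conditionals.

### B.4 Proof of Proposition 4

*Proof.* Let $\ell(s)=1/(1+e^s)$, and choose a bounded $g$ with $g(x_0)=\ln3$ and $g(x_1)=-\ln3$. Then $(h^+,h^-)$ equals $(\frac14,\frac34)$ at $x_0$ and $(\frac34,\frac14)$ at $x_1$. Take $p_{\rm n}=\delta_{x_0}$ and $p_{\text{tr-p}}=\delta_{x_1}$. With both priors equal to $\frac12$, we have $\kappa=1$, and (N) coincides with (N′). The possible values are:

| Point in $\mathcal X_{\text{tr-u}}$ | Probability | $A$ | $B$ | $\Phi(Z)$ if $T=1/4$ | $\Phi(Z)$ if $T=3/4$ |
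|---|---|---|---|---|---|
| $x_0$ | $1/2$ | $-1/8$ | $5/8$ | $3/4$ | $5/4$ |
| $x_1$ | $1/2$ | $3/8$ | $1/8$ | $1/4$ | $1/2$ |

The corrected components $|A|$, $|B|$, and $\big|T-|A|\big|$ are positive in every case.

If $p_{\text{te-p}}=\delta_{x_0}$, then $T=\frac14$ and
$$\mathbb E\Phi(Z)=\tfrac12\big(\tfrac34+\tfrac14\big)=\tfrac12=R.$$
Yet $A<0$ in the first row and $T<|A|$ in the second, so both parts of (N) fail.

If $p_{\text{te-p}}=\delta_{x_1}$, the four values of $\Phi(Z)$ are equally likely. Then $\mathbb E\Phi(Z)=\frac{11}{16}<\frac34=R$. ∎

### B.5 Proof of Theorem 5

*Proof.* If (N′) holds, then $Z\in K$ almost surely, and Theorem 3(b) gives unbiasedness.

Conversely, suppose the bias $\mathbb E[\Phi(Z)-L(Z)]$ vanishes for all class-conditionals. Fix points $x,y,z$, not necessarily distinct, and consider class-conditionals supported on $\{x,y,z\}$. The bias is a finite sum over possible datasets, so it is a polynomial in the masses of the three class-conditionals. This polynomial vanishes on a product of simplices, and hence on its affine hull. We may therefore substitute the following signed measures, each of total mass one:
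$$p_{\text{tr-p}}=\delta_y,\qquad p_{\rm n}=\frac{\delta_x-\pi_{\rm tr}\delta_y}{1-\pi_{\rm tr}},\qquad p_{\text{te-p}}=\frac{\delta_z-(1-\pi_{\rm te})p_{\rm n}}{\pi_{\rm te}}.$$
These give $p_{\text{tr-u}}=\delta_x$ and $p_{\text{te-u}}=\delta_z$, so only one term of the sum remains. It follows that $\Phi=L$ at every point
$$Z_{xyz}=(t,a,b):=\Big(h^+(z),\ \kappa\big(h^+(x)-\pi_{\rm tr}h^+(y)\big),\ \kappa\big(h^-(x)-\pi_{\rm tr}h^-(y)\big)\Big).$$

Suppose $a<0$ for some $x,y$. Then $0\le h^+(x)<h^+(y)$. Since $\ell$ is non-increasing, $g(x)>g(y)$, so $h^-(x)\ge h^-(y)$ and $b\ge0$. Taking $z=y$ makes $t>0$, and we reach the contradiction
$$\Phi(Z_{xyz})=\big|t-|a|\big|+b<t+|a|+b=L(Z_{xyz}).$$

So $a\ge0$ always, and Eq. (5) places every $Z_{xyz}$ in $K$. For arbitrary datasets, $Z$ is the average of $Z_{xyz}$ over $(x,y,z)\in\mathcal X_{\text{tr-u}}\times\mathcal X_{\rm p}\times\mathcal X_{\text{te-u}}$. Since $K$ is convex, $Z\in K$, and (N′) holds. ∎

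**Commentary** Two examples show that the theorem needs both the corrected coefficient and an assumption on the loss.

1. *The coefficient.* Take the sigmoid loss, $\pi_{\rm tr}=\frac14$, $\pi_{\rm te}=\frac12$, and a two-valued $g$ with $(h^+,h^-)\in\{(\frac34,\frac14),(\frac9{10},\frac1{10})\}$. Every dataset has $0\le A\le\frac35<T$ and $B\ge\frac23(\frac1{10}-\frac1{16})>0$. So PURR is unbiased for all class-conditionals. Yet for suitable class-conditionals, the first quantity in (N) with $\hat y=-1$ equals $\frac1{10}-\frac18<0$ with positive probability.

2. *The loss.* Take $\ell(s)=|s|$, $\pi_{\rm tr}=\frac12$, $\pi_{\rm te}=\frac9{10}$, and $g$ with range $\{1,3\}$. Every dataset has $A=B$ and $|A|\le\frac12<T$, so $\Phi(Z)=T=L(Z)$. Again PURR is unbiased for all class-conditionals. Yet for suitable ones, $A=-\frac1{10}$ with positive probability, so (N′) fails.
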